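# Inverting the Selective Disk Bispectrum: A Proof by One Quadratic Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

The bispectrum describes a signal by triple products of its Fourier coefficients, and for generic signals it forgets only a translation. Its counterpart for images is built from disk harmonics and forgets a rotation. Myers Lantow and Miolane showed that a linear-size part of it, the selective disk bispectrum (SDB), already suffices to reconstruct the image. We give a simpler proof of their inversion theorem, with the same hypotheses and running time. The idea is to absorb the repeated factor of the triple products into the image: its phase becomes a rotation and its modulus becomes a rescaling. Every SDB coefficient is then a product of just two numbers, and one division rule inverts them all. Completeness and a closed formula for the inverse follow in a few lines.

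## 1 Introduction

The bispectrum goes back to Tukey [2]. It is unchanged when a signal is translated, yet it keeps enough phase information to recover a generic signal [3, 4]. These two properties make it useful for classification and for multi-reference alignment [5].

For images of unknown orientation, the same role is played by the disk bispectrum of Zhao and Singer [6]. Myers Lantow and Miolane [1] selected $O(m)$ of its coefficients, where $m$ is the number of basis functions. Their main theorem states that this selection can be inverted up to a rotation.

Their proof solves the cubic equations directly. It treats the angular frequencies $n=0$, $n=1$ and $n\ge2$ in turn, and assigns an arbitrary phase to one coefficient along the way. One must then check that this assignment, carried through the recursion, only rotates the output. We show that a change of variables replaces both the three-part recovery and this check.

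**Contributions.**

- **Inversion from one identity (main contribution).** In suitable variables the entire SDB reads $B_{n,k}=z_{n-1,1}\,z_{n,k}^*$. The variables $z_{n,k}$ are by definition the coefficients of a rotated and rescaled image, so solving for them proves the theorem (Th. 1).
- **Completeness.** We deduce the completeness theorem of [1]. This includes the point, implicit there, that its non-vanishing hypothesis passes to any image with the same SDB (Th. 2).
- **A closed formula.** The identity telescopes, which expresses each coefficient of the image directly in terms of the SDB (Cor. 1).

No result of [1], and no other theorem about bispectra, is used in the proofs.

## 2 Background

**Classical Bispectrum.** A periodic signal with Fourier coefficients $F_\nu$ has bispectrum $F_{\nu_1}F_{\nu_2}F^*_{\nu_1+\nu_2}$, where $*$ denotes complex conjugation. A translation multiplies the three factors by phases whose product is $1$.

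**Disk Harmonics.** On the unit disk $\mathbb D$, the disk harmonics (DH) are
$$
\psi_{n,k}(r,\theta)=c_{n,k}\,J_n(\lambda_{n,k}r)\,e^{in\theta},\qquad n\in\mathbb Z,\quad k\ge1 .
$$
Here $\lambda_{n,k}$ is the $k$-th positive zero of the Bessel function $J_n$, and $c_{n,k}>0$ gives $\psi_{n,k}$ unit norm. The DH coefficients of a real-valued $f\in L^2(\mathbb D)$ are $a_{n,k}=\int_{\mathbb D}f\,\psi_{n,k}^*$.

Write $(f\circ R_\phi)(r,\theta)=f(r,\theta+\phi)$. Shifting $\theta$ in the integral, and using $J_{-n}=(-1)^nJ_n$, gives respectively
$$
a_{n,k}(f\circ R_\phi)=e^{in\phi}a_{n,k},\qquad\quad a_{-n,k}=(-1)^n a_{n,k}^* . \tag{1}
$$
In particular $a_{0,1}$ is real.

Fix a bandlimit $\lambda\ge\lambda_{0,1}$ and put
$$
f_\lambda=\sum_{\lambda_{n,k}\le\lambda}a_{n,k}\,\psi_{n,k}. \tag{2}
$$
The sum has $m$ terms, indexed by $|n|\le N$ and $1\le k\le K_n$. The number $N$ is called $N_m$ in [1].

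The tabulated zeros $\lambda_{2,1}\approx5.14$, $\lambda_{0,2}\approx5.52$ and $\lambda_{1,2}\approx7.02$ [7, Table 9.5] show that if $N\le1$, then only $k=1$ occurs in (2).

**Cost Model.** Arithmetic operations and real roots have unit cost. For an $L\times L$ image we follow [1] in assuming the Nyquist bound $\lambda\le\pi L/2$, and in charging $O(L^3)$ for the inverse DH transform, which evaluates (2) at the pixels. A better bound is known: for $\lambda\le\sqrt\pi L$ and any fixed accuracy, this evaluation takes $O(L^2\log L)$ operations [8].

**Disk Bispectrum.** The full disk bispectrum [6] consists of all products $a_{n_1,k_1}a_{n_2,k_2}a^*_{n_1+n_2,k_3}$ whose factors lie within the bandlimit.

## 3 Related Works

Tab. 1 compares our proof with the two closest ones that we know.

| Proof | Data used | Gives an algorithm | Recovery steps | Treatment of the rotation |
|---|---|---|---|---|
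| Ma et al. [9, Th. 2.1] | Full bispectrum and all second-order invariants | No | Match moduli, then phases within each $n$ | Show that the phase differences are additive in $n$ |
| Myers Lantow and Miolane [1] | SDB | Yes | Two roots, then rules for $n=0$, $n=1$ and $n\ge2$ | Fix a phase, which must then be seen to act as a rotation |
| This paper | SDB | Yes | Two roots, then one rule | Contained in the change of variables |

Table 1: **The change of variables leaves one recovery rule and no separate argument about the rotation.**

**Bispectra on Groups.** Recursive inversion in one dimension is classical [3, 4] and is now called frequency marching [5]. The recovery of amplitudes is studied further in [10]. Mataigne et al. [11] use such recursions to select few bispectral coefficients on finite groups. We take from this line of work the extraction of two starting values by roots, and the order of recovery.

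**Bispectra on the Disk.** Ma et al. [9] prove uniqueness up to rotation when every angular frequency has a nonzero coefficient. Their argument needs invariants that are not in the SDB, so it does not give Th. 1. The SDB and the statements of Ths. 1 and 2 are due to [1]. The later library of Mathe et al. [12] implements the SDB and credits its completeness to [1].

**Rotation Normalization and Differential Coding.** Orienting an image by a coefficient of angular frequency one is standard for moment invariants. See Flusser [13] and, recently, Karella et al. [14]. Recovering a sequence from the products $z_{n-1}z_n^*$ is the principle of differential phase-shift keying [15]. Our observation is that the normalization, combined with a rescaling, puts the whole SDB in this form, moduli included.

## 4 Theory: The Selective Disk Bispectrum as a Quadratic Map

We prove the inversion theorem in full here. Its two consequences are proved in Appendix A.

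**Definition 1 (SDB [1]).** The selective disk bispectrum $b^f$ is the array
$$
B_{0,k}=a_{0,1}^2\,a_{0,k}^*,\qquad\quad B_{n,k}=a_{1,1}\,a_{n-1,1}\,a_{n,k}^*\quad(1\le n\le N),
$$
with $1\le k\le K_n$ in row $n$. In [1] these entries are written $b_{0,0,k}$ and $b_{2,n-1,k}$.

**Theorem 1 (Inversion).** *Suppose that $f\in L^2(\mathbb D)$ is real-valued and that $a_{n,1}\ne0$ for $0\le n<N$. Then $f_\lambda\circ R_\phi$, for some angle $\phi$, can be computed from $b^f$ alone. Its DH coefficients take $O(m)$ operations, and its $L\times L$ image takes $O(m+L^3)$.*

*Proof.* Let $N\ge2$, so that $a_{1,1}=\rho^2e^{-i\phi}$ with $\rho>0$. For $0\le n\le N$ let
$$
z_{n,k}=\rho\,e^{in\phi}a_{n,k}
$$
be the DH coefficients of $\rho\cdot(f\circ R_\phi)$. Adjoin a starting value $z_{-1,1}:=a_{0,1}^2/\rho$, which is not a DH coefficient. Then
$$
\boxed{\,B_{n,k}=z_{n-1,1}\;z_{n,k}^*\,}\qquad(0\le n\le N), \tag{3}
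$$
since the right side is $\rho^2e^{-i\phi}a_{n-1,1}a_{n,k}^*$ for $n\ge1$, and $a_{0,1}^2a_{0,k}^*$ for $n=0$.

The numbers $\rho$ and $z_{-1,1}$ are known from $b^f$. Indeed $a_{0,1}$ is real, so taking real roots gives
$$
a_{0,1}=\sqrt[3]{B_{0,1}},\qquad \rho^2=|a_{1,1}|=\sqrt{B_{1,1}/a_{0,1}} . \tag{4}
$$
By hypothesis the first factor in (3) is never zero. Hence the rule
$$
z_{n,k}=\big(B_{n,k}/z_{n-1,1}\big)^*,\qquad n=0,1,\dots,N, \tag{5}
$$
yields every $z_{n,k}$. Dividing by $\rho$, and filling in negative frequencies by (1), gives the coefficients of $f_\lambda\circ R_\phi$ at $O(1)$ operations each. One inverse DH transform adds $O(L^3)$.

If $N\le1$, only $k=1$ occurs, and (4) is already the reconstruction. It gives $a_{0,1}$ and, when $N=1$, the rotated coefficient $|a_{1,1}|$, which may be zero. $\square$

The SDB is part of the full disk bispectrum, so Th. 1 inverts the latter too. It also shows that the SDB separates images that are not rotations of each other.

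**Theorem 2 (Complete Invariance).** *Let $f$ satisfy the hypotheses of Th. 1, and let $f'\in L^2(\mathbb D)$ be real-valued. Then $b^{f'}=b^f$ exactly when $f'_\lambda$ is a rotation of $f_\lambda$.*

For bandlimited images, $f_\lambda=f$ and $f'_\lambda=f'$. For other images the truncation is necessary, because the SDB does not involve frequencies above $\lambda$.

### 4.1 Closed-Form Inversion

Consecutive rows of (3) share a factor, so an alternating product of them telescopes.

**Corollary 1 (Closed Form).** *In Th. 1 let $N\ge2$ and $\phi=-\arg a_{1,1}$, and write $\beta_j=B_{j,1}$. Then for $0\le n\le N$,*
$$
e^{in\phi}a_{n,k}=\gamma_n\,\frac{B_{n,k}^*\;\beta_{n-2}^*\,\beta_{n-4}^*\cdots}{\beta_{n-1}\,\beta_{n-3}\cdots},
\qquad
\gamma_n=\begin{cases}|\beta_0|^{-2/3}, & n\text{ even},\\[2pt] |\beta_0|^{5/6}\,|\beta_1|^{-1/2}, & n\text{ odd}.\end{cases} \tag{6}
$$
*The products run over non-negative indices, and an empty product equals $1$.*

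Thus each conjugated row of the SDB is a row of DH coefficients of the rotated image, multiplied by a scalar that depends only on the first column of the SDB.

## 5 Conclusion

The repeated factor $a_{1,1}$ in the SDB amounts to a rotation and a rescaling of the image. Once it is absorbed, the descriptor becomes the quadratic array (3), and inverting it takes two starting values and one division rule.

**Limitations.** The proof in [1] is already elementary and short, so the saving in length is modest. The gain is that one identity replaces its three-part recovery and its rotation step. Rule (5) is frequency marching in new variables, and on exact data it returns the same image as the algorithm of [1]. We make no claim of better behavior under noise.

## Appendix A: Proofs for the Consequences of the Inversion Theorem

*Proof of Theorem 2.* **A rotation preserves the SDB.** By (1), rotating through $\alpha$ leaves row $0$ unchanged and multiplies each row $n\ge1$ by $e^{i(1+(n-1)-n)\alpha}=1$.

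**Equal SDBs force a rotation.** Let $0\le n<N$. Each factor of $B_{n,1}$ is one of $a_{0,1},\dots,a_{n,1}$ or a conjugate of one, so $B_{n,1}\ne0$. Computed from $f'$, the same number has $a_{n,1}(f')^*$ as a factor. Hence $f'$ also satisfies the hypotheses of Th. 1.

The reconstruction reads only the SDB, so it returns the same function for both images. Thus $f_\lambda\circ R_\phi=f'_\lambda\circ R_{\phi'}$ for some angles $\phi$ and $\phi'$, and $f'_\lambda=f_\lambda\circ R_{\phi-\phi'}$. $\square$

*Proof of Corollary 1.* Write $z_j=z_{j,1}$. By (3), the fraction in (6) equals
$$
\frac{(z_{n,k}\,z_{n-1}^*)\,(z_{n-2}\,z_{n-3}^*)\cdots}{(z_{n-1}^*\,z_{n-2})\,(z_{n-3}^*\,z_{n-4})\cdots}.
$$
All factors cancel except $z_{n,k}$ and the positive number $z_{-1}=a_{0,1}^2/\rho$. The latter lies in the numerator for even $n$ and in the denominator for odd $n$.

The fraction is therefore $e^{in\phi}a_{n,k}$ multiplied by $a_{0,1}^2$ for even $n$, and by $|a_{1,1}|/a_{0,1}^2$ for odd $n$. By (4), these multipliers equal $1/\gamma_n$. $\square$
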